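\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mmse}{mmse}

\begin{document}
\title{A fixed-point proof that mutual information is convex
along the heat flow for log-concave inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a simple proof of a theorem of Wibisono and Jog: for a log-concave
initial distribution in any dimension, mutual information along the heat flow
is convex in time. The proof uses no second derivative of entropy and no
integration by parts. It turns the optimal estimator at one time into an
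estimator at any later time by taking a fixed point, and compares their errors
by the triangle inequality. The same argument gives convexity in the logarithm
of time for log-concave inputs, and convexity for $t\ge D^2/4$ for inputs
supported on a set of diameter $D$. A short separate argument recovers eventual
convexity under finite fourth moment and Fisher information.
\end{abstract}

\section{Introduction}

The heat flow adds Gaussian noise of growing variance to a random vector.
It is at once a diffusion and a family of communication channels, so a question
about it can be approached through the heat equation or through the problem of
estimating the input from the output.

For entropy, the first approach is classical.
The first time derivative is half the Fisher information, by De Bruijn's
identity~\cite{Sta59}.
The second derivative was computed by McKean~\cite{McK66} and
Toscani~\cite{Tos99}.
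Their formula shows that entropy is concave in time, and it leads to a short
proof~\cite{Vil00} of Costa's concavity of entropy power~\cite{Cos85}.

Mutual information between input and output is a difference of two such concave
functions, and its shape depends on the input.
The main theorem of Wibisono and Jog~\cite[Theorem~1]{WJ18} says that it is
convex at all times if the input is log-concave.
Their proof starts from the second derivative of entropy and decomposes it using
backward Fisher information of first and second order.
The extensions to the Ornstein-Uhlenbeck flow~\cite{WJOU18} and to Fokker-Planck
flows~\cite{ZFGW25} also compute second derivatives.

The shortest proof we can assemble from the literature has three ingredients:
\begin{enumerate}
\item the I-MMSE relation, which expresses the first derivative of mutual
information through the minimum mean square error (mmse)~\cite{GSV05};
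\item the bound on the posterior covariance that follows from Pr\'ekopa's
theorem~\cite{Pre73}, which says that the posterior mean is $1$-Lipschitz;
\item the formula for the derivative of the mmse~\cite{PP09,GWSV11}, which is
the McKean-Toscani formula in another form.
\end{enumerate}
The third ingredient carries most of the computation.
It is usually obtained from Bochner's formula and repeated integration by parts,
or by differentiating posterior moments in the noise level.

In this paper we replace the third ingredient by the triangle inequality.
If the same noise vector is used at all times, then an earlier observation lies
on the segment between the input and a later observation.
Given the later observation, we guess the input, form the earlier observation
that this guess implies, and denoise it to get a new guess.
By the second ingredient this update is a contraction.
The error of its fixed point is at most the earlier error times the ratio of
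the noise amplitudes, for every realization of input and noise.
Hence the mmse grows at most linearly in time, and the theorem follows.

The fixed point we use is a resolvent, a standard object in the theory of
nonexpansive maps~\cite{BC17}.
Nguyen, Bostan, and Unser~\cite{NBU17} use resolvents to adapt a denoiser to a
new noise level, and Liu~\cite{Liu26} uses the corresponding identity to test
whether two posterior means come from one regularizer.
Both scale by the ratio of variances, whereas we scale by the ratio of standard
deviations.
Our error comparison is a version of the step-size monotonicity of projections
and proximal maps in optimization~\cite{GB84,Nes13}, which suggested it to us.
For related bounds on constrained least squares, see~\cite{OH13}
and~\cite[Lemma~4.1]{Han22}.
What we add is the observation that this comparison, applied to the posterior
mean, proves the convexity of mutual information.

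We prove all the convexity results of~\cite{WJ18} with no added assumptions; we
do not revisit its results on mixtures and nonconvexity.
Beyond textbook facts we quote only Pr\'ekopa's theorem, which plays the same
role here as in~\cite{WJ18}.
The proof of the main theorem, including the I-MMSE relation, is contained in
Appendices~\ref{App:Mean} to~\ref{App:Main}.

\section{Background and problem setup}

\subsection{The heat flow}

Let $X_0\sim\rho_0$ be a random vector in $\R^n$ with $\E\|X_0\|^2<\infty$, and
let $Z\sim\N(0,I_n)$ be independent of it. We set
$$X_t=X_0+\sqrt t\,Z,$$
with the \emph{same} $Z$ for all $t\ge0$. This choice is allowed because
$I(X_0;X_t)$ involves only one time $t$. For $t>0$, the density of $X_t$ is
$$\rho_t(y)=\int\gamma_t(y-x)\,\rho_0(dx),$$
where $\gamma_t$ is the density of $\N(0,tI_n)$. In terms of the entropy
$H(X_t)=-\E\log\rho_t(X_t)$, the mutual information is
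\begin{equation}\label{Eq:I}
I(X_0;X_t)=H(X_t)-\frac n2\log(2\pi et).
\end{equation}
At $t=0$ it takes the value $I(X_0;X_0)\in[0,\infty]$.

We call a distribution \emph{log-concave} if it has a log-concave density on an
affine subspace of $\R^n$, possibly a single point. No smoothness is assumed.
Such a distribution has finite moments of all orders~\cite{SW14}.
Pr\'ekopa's theorem~\cite{Pre73} states that if $f(x,y)$ is jointly log-concave,
then $\int f(x,y)\,dx$ is log-concave in $y$.
Thus convolving a log-concave density on $\R^n$ with a log-concave distribution
gives a log-concave density. In particular, if $\rho_0$ is log-concave, so is
every $\rho_t$.

\subsection{Posterior mean and mmse}

For $t>0$, the posterior law of $X_0$ given $X_t=y$ is
$\gamma_t(y-x)\rho_0(dx)/\rho_t(y)$. Denote its mean by $m_t(y)$ and its
covariance matrix by $C_t(y)$. The quantity
$$\mmse(t)=\E\|m_t(X_t)-X_0\|^2$$
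is the minimum of $\E\|g(X_t)-X_0\|^2$ over measurable maps $g$.

The two identities below are the formulae of Tweedie (see~\cite{Efr11}) and of
Hatsell and Nolte~\cite{HN71}.

\begin{lemma}\label{Lem:Mean}
For $t>0$ and $y\in\R^n$,
$$m_t(y)=y+t\nabla\log\rho_t(y),\qquad \nabla m_t(y)=\frac{C_t(y)}{t}.$$
Consequently, $\rho_t$ is log-concave if and only if $m_t$ is $1$-Lipschitz.
\end{lemma}

\subsection{Mutual information and mmse along the heat flow}

In the variable $t$, the I-MMSE relation of Guo, Shamai, and
Verd\'u~\cite{GSV05} reads as follows.

\begin{lemma}\label{Lem:IMMSE}
For $t>0$,
$$\frac{d}{dt}I(X_0;X_t)=-\frac{\mmse(t)}{2t^2}.$$
\end{lemma}

So convexity means that $\mmse(t)/t^2$ is nonincreasing.
To compare two times $0<s\le t$, put $\theta=\sqrt{s/t}$ and note that
\begin{equation}\label{Eq:Segment}
X_s=\theta X_t+(1-\theta)X_0.
\end{equation}
An observer of $X_t$ cannot evaluate $m_s(X_s)$, since~\eqref{Eq:Segment}
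involves the unknown $X_0$. We therefore substitute the estimate itself for
$X_0$, and solve
\begin{equation}\label{Eq:Fixed}
\hat X=m_s\big(\theta X_t+(1-\theta)\hat X\big).
\end{equation}
This estimator gives the key lemma; see Appendix~\ref{App:Key}.

\begin{lemma}\label{Lem:Key}
Let $s>0$. If $m_s$ is $1$-Lipschitz, then
$$\frac{\mmse(t)}{t}\le\frac{\mmse(s)}{s}\qquad\text{for all }t\ge s.$$
\end{lemma}

\begin{example}
For $X_0\sim\N(0,vI_n)$ we have $m_s(y)=\frac{v}{v+s}\,y$ and
$\hat X=\frac{v}{v+\sqrt{st}}\,X_t$, so $\hat X$ need not be the posterior mean.
Still, $\mmse(t)/t=\frac{nv}{v+t}$, so Lemma~\ref{Lem:Key} becomes an equality
as $v\to\infty$.
\end{example}

\section{Convexity of mutual information}

\subsection{Perpetual convexity when the input is log-concave}

For a log-concave input, Lemma~\ref{Lem:Mean} lets us apply Lemma~\ref{Lem:Key}
at every time. Together with Lemma~\ref{Lem:IMMSE}, this gives the main theorem,
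whose first assertion is~\cite[Theorem~1]{WJ18}.

\begin{theorem}\label{Thm:Main}
Let $\rho_0$ be any log-concave distribution on $\R^n$. Then
$t\mapsto I(X_0;X_t)$ is convex on $[0,\infty)$.
Moreover, $u\mapsto I(X_0;X_{e^u})$ is convex and nonincreasing on $\R$.
\end{theorem}

The second assertion can also be read off from the three ingredients in the
introduction. We record it because it transfers to the Ornstein-Uhlenbeck flow
with target $\N(0,I_n/\alpha)$,
$$Y_t=e^{-\alpha t}X_0+\sqrt{(1-e^{-2\alpha t})/\alpha}\;Z.$$

\begin{corollary}\label{Cor:OU}
If $\rho_0$ is log-concave and $\alpha>0$, then $t\mapsto I(X_0;Y_t)$ is convex
on $(0,\infty)$.
\end{corollary}

This removes the waiting time in~\cite[Theorem~1]{WJOU18} and weakens its
hypothesis of strong log-concavity.

\subsection{Eventual convexity when the input is bounded}

A bounded input has bounded posterior covariance, so its posterior mean is
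$1$-Lipschitz at large times. The same proof then gives Theorem~2 and
Corollary~1 of~\cite{WJ18}. The threshold there is $D^2$; the factor $4$ below
comes only from using the sharp bound on the variance.

\begin{theorem}\label{Thm:Bounded}
Let $X_0=B+L$ with $B$ and $L$ independent, where $B$ takes values in a set of
diameter at most $D$ and $L$ is log-concave (for instance, $L=0$). Then
$t\mapsto I(X_0;X_t)$ is convex on $[D^2/4,\infty)$.
\end{theorem}

\subsection{Eventual convexity when fourth moment and Fisher information are
finite}

Write $M_4(X_0)=\E\|X_0-\E X_0\|^4$. When $\rho_0$ is a weakly differentiable
density, its Fisher information is $J(X_0)=\E\|(\nabla\rho_0/\rho_0)(X_0)\|^2$.
The remaining convexity result is~\cite[Theorem~3]{WJ18}.

\begin{theorem}\label{Thm:Fisher}
Suppose $M_4(X_0)$ and $J(X_0)$ are finite. Then $t\mapsto I(X_0;X_t)$ is convex
on $[J(X_0)M_4(X_0)/n^2,\infty)$.
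\end{theorem}

Here we have no Lipschitz bound, and for this theorem alone we do use the
derivative of the mmse. We derive it in Appendix~\ref{App:Fisher}, again by
reusing the estimator from one time at another.

\section{Discussion and future work}

For log-concave inputs, we have reduced the convexity of mutual information to a
comparison between two estimators.
The proof of Lemma~\ref{Lem:Key} uses only the collinearity~\eqref{Eq:Segment}
and the Lipschitz bound.
Gaussian noise enters through the two classical facts, Lemmas~\ref{Lem:Mean}
and~\ref{Lem:IMMSE}.

One question is which other noise distributions give a $1$-Lipschitz posterior
mean, since Lemma~\ref{Lem:Key} then applies unchanged.
Another is whether there is a substitute for~\eqref{Eq:Segment} along
Fokker-Planck flows with nonlinear drift, which might simplify the results
of~\cite{ZFGW25}.

\appendix

\subsection{Proof of Lemma~\ref{Lem:Mean}}
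\label{App:Mean}

Any polynomial in $x$ times $\gamma_t(y-x)$ is bounded in $x$, locally uniformly
in $(t,y)$. So we may differentiate under the integral, and $\rho_t(y)$,
$m_t(y)$, $C_t(y)$ are smooth in $(t,y)$.
From $\nabla_y\log\gamma_t(y-x)=(x-y)/t$ we get
$\nabla\log\rho_t(y)=(m_t(y)-y)/t$.
The posterior weight $w=\gamma_t(y-x)/\rho_t(y)$ therefore satisfies
$\nabla_y w=w\,(x-m_t(y))/t$, and
$$\nabla m_t(y)=\frac1t\int x\,(x-m_t(y))^\top w\,\rho_0(dx)=\frac{C_t(y)}t.$$
Thus $\nabla m_t=I_n+t\nabla^2\log\rho_t$ is symmetric and positive
semidefinite. Its operator norm is at most $1$ everywhere exactly when
$\nabla^2\log\rho_t\preceq0$ everywhere. \qed

\subsection{Proof of Lemma~\ref{Lem:IMMSE}}
\label{App:IMMSE}

This appendix only reproves the known relation of~\cite{GSV05}.
As in~\cite{HS14}, we differentiate with $X_0$ and $Z$ held fixed.
The following elementary envelope theorem (cf.~\cite{MS02}) lets us hold the
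density fixed too.

\begin{lemma}\label{Lem:Env}
Suppose $G\colon(0,\infty)^2\to\R$ satisfies $G(t,t)\le G(r,t)$ for all $r,t$,
and its partial derivative $\partial_2G$ in the second variable is jointly
continuous. Then $\frac{d}{dt}G(t,t)=\partial_2G(t,t)$.
\end{lemma}
\begin{proof}
The increment $G(s,s)-G(t,t)$ lies between $G(s,s)-G(s,t)$ and $G(t,s)-G(t,t)$.
By the mean value theorem, both bounds divided by $s-t$ tend to
$\partial_2G(t,t)$ as $s\to t$.
\end{proof}

To differentiate under expectations we use the growth bound
\begin{equation}\label{Eq:Growth}
\|m_r(y)-y\|^2+\Tr C_r(y)\le\E\|X_0-y\|^2.
\end{equation}
Indeed, with $R=\|X_0-y\|^2$ the left side is
$\E[Re^{-R/(2r)}]/\E[e^{-R/(2r)}]$. This is at most $\E R$, since $R$ has
nonpositive covariance with a decreasing function of $R$.

\begin{proof}[Proof of Lemma~\ref{Lem:IMMSE}]
Let $G(r,t)=-\E\log\rho_r(X_t)$. It is finite, since $\nabla\log\rho_r$ grows at
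most linearly by Lemma~\ref{Lem:Mean} and~\eqref{Eq:Growth}.
Relative entropy is nonnegative, so $G(r,t)\ge G(t,t)=H(X_t)$.
Write $W=X_t-X_0$, so that $\frac{d}{dt}X_t=W/(2t)$. By Lemma~\ref{Lem:Mean},
$$\partial_2G(r,t)=\frac{1}{2rt}\,\E\langle X_t-m_r(X_t),\,W\rangle.$$
On compact sets of $(r,t)$, the integrand is bounded by a constant times
$(1+\|X_0\|+\|Z\|)^2$. This justifies the differentiation and shows that
$\partial_2G$ is continuous.

The error $U=m_t(X_t)-X_0$ has $\E[U\,|\,X_t]=0$, and $W-U=X_t-m_t(X_t)$ is a
function of $X_t$. Hence $\E\langle U,W\rangle=\E\|U\|^2=\mmse(t)$.
By Lemma~\ref{Lem:Env},
$$\frac{d}{dt}H(X_t)=\frac{\E\langle W-U,W\rangle}{2t^2}
=\frac{nt-\mmse(t)}{2t^2},$$
and the claim follows from~\eqref{Eq:I}.
\end{proof}

\subsection{Proof of Lemma~\ref{Lem:Key}}
\label{App:Key}

Let $\theta=\sqrt{s/t}\in(0,1]$. The map $x\mapsto m_s(\theta X_t+(1-\theta)x)$
is $(1-\theta)$-Lipschitz. Its iterates from $0$ therefore converge to a
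solution $\hat X$ of~\eqref{Eq:Fixed}, which is a measurable function of $X_t$.
By~\eqref{Eq:Segment} and~\eqref{Eq:Fixed},
\begin{align*}
\|\hat X-X_0\|
&\le\|\hat X-m_s(X_s)\|+\|m_s(X_s)-X_0\|\\
&\le(1-\theta)\|\hat X-X_0\|+\|m_s(X_s)-X_0\|.
\end{align*}
Thus $\theta\|\hat X-X_0\|\le\|m_s(X_s)-X_0\|$. Squaring and averaging,
$$\frac st\,\mmse(t)\le\theta^2\,\E\|\hat X-X_0\|^2\le\mmse(s),$$
which is the claim. \qed

\subsection{Proof of Theorem~\ref{Thm:Main}}
\label{App:Main}

By Pr\'ekopa's theorem and Lemma~\ref{Lem:Mean}, $m_s$ is $1$-Lipschitz for every
$s>0$. By Lemma~\ref{Lem:Key}, the nonnegative function $\mmse(t)/t$ is
nonincreasing, and hence so is $\mmse(t)/t^2$.
By Lemma~\ref{Lem:IMMSE}, these two functions are $-2$ times the derivatives of
$I(X_0;X_t)$ with respect to $\log t$ and $t$, respectively.
This proves both assertions for $t>0$.

Finally, $I(X_0;X_0)\ge\lim_{t\downarrow0}I(X_0;X_t)$ by data processing, so
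convexity extends to the endpoint $t=0$, where the value may be $+\infty$. \qed

\subsection{Proof of Corollary~\ref{Cor:OU}}

We have $e^{\alpha t}Y_t=X_{\tau(t)}$ with $\tau(t)=(e^{2\alpha t}-1)/\alpha$.
The function $\log\tau$ is concave, since its derivative
$2\alpha/(1-e^{-2\alpha t})$ decreases.
By Theorem~\ref{Thm:Main}, $I(X_0;Y_t)$ is a convex nonincreasing function of
$\log\tau(t)$, so it is convex in $t$. \qed

\subsection{Proof of Theorem~\ref{Thm:Bounded}}

The case $D=0$ is Theorem~\ref{Thm:Main}, so let $D>0$ and $s\ge D^2/4$.
For each unit vector $v$, the variable $\langle v,B\rangle$ stays within $D/2$
of a constant. Hence
$$\Cov(B\,|\,B+\sqrt sZ=y)\preceq\frac{D^2}{4}I_n\preceq sI_n$$
for all $y$. By Lemma~\ref{Lem:Mean} applied to $B$, the vector $B+\sqrt sZ$ is
log-concave. By Pr\'ekopa's theorem so is $X_s=(B+\sqrt sZ)+L$, and therefore
$m_s$ is $1$-Lipschitz.
Lemma~\ref{Lem:Key} now shows that $\mmse(t)/t^2$ is nonincreasing on
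$[D^2/4,\infty)$, and Lemma~\ref{Lem:IMMSE} completes the proof. \qed

\subsection{Proof of Theorem~\ref{Thm:Fisher}}
\label{App:Fisher}

Write $J=J(X_0)$ and $M=M_4(X_0)$, and let $U,W$ be as in
Appendix~\ref{App:IMMSE}. We follow the plan of~\cite{WJ18}, bounding $\mmse'$
from above and $\mmse$ from below. The identity in the next lemma is
known~\cite{PP09,GWSV11}.

\begin{lemma}\label{Lem:Der}
If $M<\infty$, then for $t>0$,
$$t^2\mmse'(t)=\E\Tr\big(C_t(X_t)^2\big)\le M.$$
\end{lemma}
\begin{proof}
Let $G(r,t)=\E\|m_r(X_t)-X_0\|^2$, so that $G(r,t)\ge G(t,t)=\mmse(t)$.
By Lemma~\ref{Lem:Mean},
$$\partial_2G(r,t)=\frac1{rt}\,\E\langle m_r(X_t)-X_0,\,C_r(X_t)W\rangle.$$
By~\eqref{Eq:Growth}, on compact sets of $(r,t)$ the integrand is bounded by a
constant times $(1+\|X_0\|+\|Z\|)^4$. So the differentiation is valid and
Lemma~\ref{Lem:Env} applies.
Since $\E[U\,|\,X_t]=0$ and $C_t(X_t)(W-U)$ is a function of $X_t$,
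$$t^2\mmse'(t)=\E\langle U,C_t(X_t)U\rangle=\E\Tr\big(C_t(X_t)^2\big).$$
Finally, $\Tr(C_t^2)\le(\Tr C_t)^2$ and
$$\Tr C_t(X_t)\le\E\big[\|X_0-\E X_0\|^2\,\big|\,X_t\big],$$
so Jensen's inequality gives the bound $M$.
\end{proof}

The lower bound is the Van Trees inequality~\cite{VT68}.

\begin{lemma}\label{Lem:VT}
If $J<\infty$, then $\mmse(t)\,(J+n/t)\ge n^2$ for $t>0$.
\end{lemma}
\begin{proof}
Let $p(x,y)=\rho_0(x)\gamma_t(y-x)$ and
$$S=\frac{\nabla_xp}{p}(X_0,X_t)
=\frac{\nabla\rho_0}{\rho_0}(X_0)+\frac{Z}{\sqrt t}.$$
By independence, $\E\|S\|^2=J+n/t$. Integrating by parts in $x$,
$$\E\langle U,S\rangle
=\iint\langle m_t(y)-x,\nabla_xp(x,y)\rangle\,dx\,dy=n.$$
This is valid because $\rho_0$ and $\nabla\rho_0$ are integrable
($\int\|\nabla\rho_0\|\le\sqrt J$) and the Gaussian factor decays rapidly in
$x$. Now apply the Cauchy-Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Fisher}]
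Since $\mmse(t)\le\E\|X_0-\E X_0\|^2\le\sqrt M$, letting $t\to\infty$ in
Lemma~\ref{Lem:VT} gives $J^2M\ge n^4$.
So if $t\ge JM/n^2$, then $tJ\ge n^2\ge n$, and Lemma~\ref{Lem:VT} yields
$$\mmse(t)\ge\frac{n^2}{2J}\ge\frac{M}{2t}.$$
By Lemmas~\ref{Lem:IMMSE} and~\ref{Lem:Der}, for such $t$,
\[
\frac{d^2}{dt^2}I(X_0;X_t)\ge\frac{2t\,\mmse(t)-M}{2t^4}\ge0. \qedhere
\]
\end{proof}

\end{document}
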